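# A Stein Phenomenon for Average Treatment Effects With Categorical Covariates and an Unknown Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether smoothing over covariates can lower the mean squared error of a treatment effect estimator at every parameter value. We show that it can, although the target is a scalar and the propensity score is unknown. The setting is a homoskedastic linear outcome model with overlap, and the target is the average effect at the sampled covariates. Under moment bounds on continuously distributed errors, least squares is admissible if and only if an explicit subspace has dimension at most two. In particular, two cells of three observations each make the cell-by-cell estimator inadmissible. With normal errors the improvement can be of first order. For a constant effect, proportionally many controls, leverages at most one half and a propensity score in the span of the controls, an explicit smoothing rule has strictly smaller risk than least squares at every parameter value once the sample is large. When the controls are irrelevant, it asymptotically removes at least 73% of the variance they add. With arbitrary heterogeneous effects in many small cells, a similar rule removes a fixed fraction.

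**Key words and phrases:** Admissibility, Average Treatment Effect, Discrete Covariates, Many Controls, Stein Estimation.

## 1 Introduction

Adjusting for categorical covariates is expensive. The usual 'frequency' estimator compares treated and untreated units within each cell, and it pays in variance for every cell, whether or not the covariates defining that cell matter. Li, Racine and Wooldridge (2004) propose to smooth across cells instead. Their data-driven parameter $\lambda$ moves between splitting the sample ($\lambda=0$) and ignoring a covariate ($\lambda=1$). They report gains in simulations, while their asymptotic variance is the one the frequency estimator also attains. This leaves open whether smoothing is better than splitting, or only better at some parameter values and worse at others.

Standard theory points to the second answer. Given the treatment assignments, the frequency estimator estimates one linear function of a vector of means, and under normality it is admissible. Dominance results for shrinkage typically need a loss of dimension at least three (James and Stein (1961), Hansen (2016)). For a scalar target one usually accepts some loss in the worst case, as in Armstrong, Kline and Sun (2025).

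The exceptions known to us use information that an observational study lacks. Blackwell (1951) and Berger (1976) improve estimators of one coordinate of a location vector when the error law is known. Brown (1990) improves the least squares intercept when the regressors are random with known mean. Spiess (2017) improves the least squares treatment coefficient when treatment is exogenous with respect to the controls. In the last two results, which are the closest to ours, the covariates are known to be balanced on average. Here they may be strong confounders, acting in an unknown direction.

We show that uniform improvement is nevertheless possible in homoskedastic linear models with overlap, for the average effect at the sampled covariates. Theorem 2.1 determines exactly when, without assuming normality. Theorems 2.2 and 2.3 assume normal errors and a number of controls or small cells proportional to the sample size. They give smoothing rules that lower the risk everywhere, and lower it by a fixed proportion where the smoothed covariates are nearly irrelevant. The comparisons are exact, with no remainder term that could hide a loss. To our knowledge these are the first such dominance results with an unknown propensity score. They complement the worst-case rates for many cells obtained by Zeng et al. (2024).

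The mechanism is as follows. Omitted variable bias is at most a product of two terms, the relevance of the covariates for treatment and their relevance for the outcome (see Cinelli and Hazlett (2020)). Both can be estimated from statistics that do not involve the noise in the contrast between the adjusted and unadjusted estimators. With a fixed assignment this is useless, because the outcome effects could line up exactly with the realized imbalance. Under overlap the imbalance is random, and such alignment is unlikely.

Section 2 states the results. Appendix A proves them, and Appendix B holds three auxiliary lemmas.

## 2 The Model

Unit $i=1,\dots,n$ has covariates $x_i$, treatment $t_i\in\{0,1\}$ and outcome $y_i$. We maintain unconfoundedness and condition on the covariates, so nothing is assumed about their distribution.

Assumption **(A1):** The $t_i$ are independent, with unknown $\mu_i=\Pr(t_i=1)\in[\epsilon,1-\epsilon]$ for a given $\epsilon\in(0,1/2)$.

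Assumption **(A2):** $y_i=z(x_i,t_i)'\theta+u_i$, where $z$ is known and $\theta$ is unrestricted. Given $t=(t_1,\dots,t_n)'$, the $u_i$ are independent with mean zero and common variance $\sigma^2$.

The vector $z$ may contain cell indicators, series terms in continuous covariates, and their interactions with treatment. The target is
$$\tau_n=\ell'\theta,\qquad \ell=n^{-1}\sum_i\{z(x_i,1)-z(x_i,0)\}.$$
It equals the population effect when the effect is constant.

Let $Z_t$ be the design matrix. Let $\mathcal T$, assumed nonempty, be the set of assignments for which $Z_t$ has full column rank. The least squares estimator is $\hat\tau=\ell'\hat\theta$, and the risk of an estimator is
$$R(\tilde\tau)=E[(\tilde\tau-\tau_n)^2\mid t\in\mathcal T].$$

In the *cell model*, $x_i$ is categorical, $\mu_i$ is any function of the cell, and $z$ lists the cell-by-treatment indicators. The cell means are then unrestricted, and
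$$\hat\tau=\sum_j\frac{n_j}{n}(\bar y_j^1-\bar y_j^0)$$
is the frequency estimator. Cell $j$ has $n_j^1$ treated and $n_j^0$ untreated units, with $n_j=n_j^1+n_j^0$. Cells lacking one arm are first removed from the sample and the target, and we condition on which cells these are.

### 2.1 When Is Least Squares Admissible?

Assumption **(A3):** The errors have unknown Lebesgue densities, $\sigma\ge\sigma_0$ and $E(|u_i|^3\mid t)\le M_3$. The bounds $\sigma_0>0$ and $M_3\ge2\sigma_0^3$ are given.

Define
$$\gamma_t=(Z_t'Z_t)^{-1}\ell,\qquad \mathcal V=\operatorname{span}\{\gamma_t:t\in\mathcal T\}.$$

**Theorem 2.1** *Assume (A1)–(A3), and let $\mu$ range over any nonempty subset of $[\epsilon,1-\epsilon]^n$.*

*(i) If $\dim\mathcal V\ge3$, one estimator has strictly smaller risk than $\hat\tau$ for every $\theta$, every $\mu$ and every error law.*

*(ii) If $\dim\mathcal V\le2$, then $\hat\tau$ is admissible.*

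*(iii) If overlap is dropped and $\mu$ ranges over $(0,1)^n$, then $\hat\tau$ is admissible whatever $\dim\mathcal V$ is.*

*In particular, in the cell model the frequency estimator is admissible when there is one cell. It is inadmissible whenever two cells have at least three observations each.*

A single binary covariate therefore suffices. The estimator constructed for part (i) gains very little, so we now turn to rules with a substantial gain.

### 2.2 A Data-Driven Smoothing Parameter

From here on we replace (A3) by the following.

Assumption **(A4):** Given $t$, the errors are normal, with $\sigma>0$ unknown.

Take a smaller model that omits the covariates to be smoothed. Given $t$, let $\mathcal S\subset\mathcal L\subset\mathbb R^n$ be the spaces of mean vectors in the small and full models, with orthogonal projections $P_{\mathcal S}$ and $P_{\mathcal L}$. Write $\hat\tau=w'y$ with $w\in\mathcal L$. Least squares in the small model gives $\hat\tau_0=(P_{\mathcal S}w)'y$. Put
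$$h=w-P_{\mathcal S}w,\qquad v=|h|^2,\qquad H=\frac{\hat\tau-\hat\tau_0}{\sqrt v}.$$
Thus $\sigma^2v$ is the conditional variance added by the extra covariates, and $H/\sigma$ is the Hausman statistic.

Let $s^2$ be the residual mean square of the full model, with $f=n-\dim\mathcal L$ degrees of freedom. Let $k=\dim\mathcal L-\dim\mathcal S-1$. We measure relevance for the outcome by
$$V=\frac{Q/s^2-k}{\sqrt{2k(1+k/f)}},\qquad Q=|P_{\mathcal L}y-P_{\mathcal S}y|^2-H^2 .$$
This is a standardized $F$ statistic with the Hausman direction removed.

Relevance for treatment is measured by a statistic $U=U(t)$ given below. With $d$ denoting the number of controls or cells being smoothed, our estimator is
$$\tilde\tau=(1-\lambda)\hat\tau+\lambda\hat\tau_0,\qquad \lambda=\kappa\,\varphi(N)\,\mathbf 1_{\mathcal G},\qquad N=\frac{U+V}{\sqrt2}+\frac{H^2}{d\,s^2}. \tag{2.1}$$
Here $\kappa\in(0,1]$, the event $\mathcal G\subset\{v>0\}$ excludes degenerate assignments, and
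$$\varphi(z)=\min\Big\{1,\ \max\big(e^{-2(z+1)/3},\ 10^{-4}(1+z_+)^{-3}\big)\Big\}. \tag{2.2}$$
The exponential part of $\varphi$ produces the gain. Its polynomial tail and the last term of $N$ protect against extreme parameter values. The estimator has the same two endpoints as a discrete kernel estimator, but interpolates linearly between them.

### 2.3 Many Controls and a Constant Effect

Let
$$y=\tau t+W\vartheta+u, \tag{2.3}$$
where $W$ has $d+1$ linearly independent columns, one of which is constant. Let $P$ project onto the centered columns of $W$. Put $M=I-P-\mathbf 1\mathbf 1'/n$, which has rank $m=n-d-1$, and write
$$p=Pt,\qquad S=t'Mt.$$
The small model contains only $t$ and the constant, so $\hat\tau_0$ is the difference in means.

Assumption **(A5):** $d\ge c_0n$ for a fixed $c_0>0$, $M_{ii}\ge1/2$ for all $i$, and $\mu$ lies in the column space of $W$.

When $W$ spans the indicators of cells of size at least two, the second condition is automatic. The third then allows any cell-level propensity score.

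For $U$ we use the leave-out quadratic form of Kline, Saggio and Sølvsten (2020). With $\Lambda=\operatorname{diag}(P_{ii}/M_{ii})$, set
$$K=P-\tfrac12(\Lambda M+M\Lambda),\qquad U=\frac{(t-\bar t\mathbf 1)'K(t-\bar t\mathbf 1)}{\sqrt2\,\bar t(1-\bar t)\,\|K\|_F}. \tag{2.4}$$
Take $\kappa=1$ and $\mathcal G=\{S\ge1,\ p\ne0\}$. The rule has no constant left to choose.

Relevance for treatment and for the outcome are $a=|P\mu|$ and $b=|PW\vartheta|/\sigma$. Define
$$v_0=\frac1{\bar\mu(1-\bar\mu)}\Big(\frac1m-\frac1{m+d}\Big),$$
so that $\sigma^2v_0$ is the first-order variance added by irrelevant controls.

**Theorem 2.2** *Assume (2.3), (A1), (A2), (A4) and (A5).*

*(i) There is $n_0=n_0(\epsilon,c_0)$ such that, for $n\ge n_0$,*
$$R(\tilde\tau)<R(\hat\tau)\quad\text{for every }(\tau,\vartheta,\sigma,\mu).$$

*(ii) Along any sequence with $a^2+b^2=o(\sqrt n)$,*
$$\liminf_{n\to\infty}\frac{R(\hat\tau)-R(\tilde\tau)}{\sigma^2v_0}\ge0.73 .$$

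For cells of size two, as in a sibling study, half the variance of the fixed effects estimator is due to the cell indicators. When these are irrelevant, the rule asymptotically lowers the mean squared error by more than 36%. For $n\ge n_0$ it also has smaller risk when they are strong confounders.

### 2.4 Many Cells and Heterogeneous Effects

Return to the cell model, with arbitrary cell means $g_j^1,g_j^0$. Fix $r\ge4$. Select $d$ cells with $4\le n_j\le r$, and divide them into at most $r$ classes, each made of cells of equal size. For example, a class may collect the cells of one size that agree on the covariates thought to be relevant. The small model merges the cells within each class and leaves all other cells alone.

Take $\mathcal G=\{v>0\}$ and
$$U=\frac1{\sqrt d}\sum_{\mathcal C}\frac1{|\mathcal C|}\sum_{j\ne l\in\mathcal C}\big(I_{j1}I_{l3}-I_{j2}I_{l2}\big),\qquad I_{ji}=\mathbf 1(n_j^1=i)\Big/\binom{n_j}{i}, \tag{2.5}$$
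where $\mathcal C$ runs over the classes. Let $\Pi$ center a vector in $\mathbb R^d$ within classes. Regarding $\mu,g^1,g^0$ as vectors over the selected cells, put
$$a^2=|\Pi\mu|^2,\qquad b^2=(|\Pi g^1|^2+|\Pi g^0|^2)/\sigma^2 .$$

**Theorem 2.3** *Assume (A1), (A2) and (A4) in the cell model. There are positive $\kappa,c,d_0$, depending only on $\epsilon$ and $r$, such that for $d\ge d_0$ and all parameter values*
$$R(\tilde\tau)\le R(\hat\tau)-c\,\sigma^2\frac d{n^2}\Big(1+\frac{a^2+b^2}{\sqrt d}\Big)^{-3}.$$

Under overlap $R(\hat\tau)=O(\sigma^2/n)$. The risk therefore falls by a fixed proportion when $d$ is proportional to $n$ and $a^2+b^2=O(\sqrt d)$.

### 2.5 What Smoothing Cannot Do

An estimator is *equivariant* if replacing $y$ by $y+c_1\mathbf 1+c_2t$ adds $c_2$ to it. The estimators (2.1) are equivariant.

**Proposition 2.4** *Assume (A1), (A2) and (A4).*

*(i) No estimator that is linear in $y$, with weights depending only on treatments and covariates, dominates $\hat\tau$.*

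*(ii) In (2.3), let $W$ span the indicators of cells of a fixed common size $r\ge2$, and let $\mu$ be a function of the cell. There is $c>0$ such that the following holds for large $n$. Any equivariant $\check\tau$ with $R(\check\tau)\le R(\hat\tau)$ everywhere satisfies*
$$R(\check\tau)\ge R(\hat\tau_0)+c\sigma^2/n\quad\text{at }\vartheta=0,\ \mu\equiv1/2 .$$

Part (i) covers the estimator of Li, Racine and Wooldridge (2004), whose smoothing parameter is cross-validated on the treatments alone. A dominating rule must use the outcomes to decide how much to smooth. Part (ii) shows that no equivariant rule can replace the 73% in Theorem 2.2 by 100%.

### 2.6 A Closed Form for a Continuous Treatment

We have not computed the thresholds $n_0$ and $d_0$. When the treatment is a normally distributed dose, a simple formula dominates at explicit sample sizes.

**Theorem 2.5** *In (2.3), assume (A2) and (A4), and let $t\sim N(W\pi,\omega^2I)$ with $\pi$ and $\omega>0$ unknown. Let $d\ge6$, $m\ge3$ and $\tilde y=P(y-\hat\tau t)$. Then*
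$$\hat\tau+\frac{d-5}{m+1}\cdot\frac{s^2\,p'\tilde y}{|p|^2|\tilde y|^2-(p'\tilde y)^2}$$
*has strictly smaller mean squared error than $\hat\tau$ for every $(\tau,\vartheta,\sigma,\pi,\omega)$.*

## A Appendix A

Throughout, $e=\hat\tau-\tau_n$. The positive constants $c,C$ may change from line to line and never depend on unknown parameters. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to such constants. They may depend on $n$ and the covariates only in the proof of Theorem 2.1.

### Proof of Theorem 2.1

(i) Choose $t^{(1)},t^{(2)},t^{(3)}\in\mathcal T$ whose vectors $\gamma_t$ are linearly independent. Choose a matrix $A$ that maps $\gamma_{t^{(j)}}$ to the $j$th unit vector of $\mathbb R^3$. The unknown probabilities $q_j=\Pr(t=t^{(j)}\mid t\in\mathcal T)$ lie in $[\epsilon^n,1]$.

Take $\psi_1,\psi_2,\psi_3$ from Lemma B.1 with $q_0=\epsilon^n$. For $B\ge1$ define
$$\tilde\tau=\hat\tau-B^{-2}\psi_j(A\hat\theta/B)\quad\text{if }t=t^{(j)},$$
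and $\tilde\tau=\hat\tau$ for all other assignments.

We expand at a large scale, as in Stein (1956) and Brown (1966). For all $z,\delta\in\mathbb R^3$,
$$|\psi_j(z+\delta)-\psi_j(z)-\nabla\psi_j(z)'\delta|\le\frac{C|\delta|^2}{(1+|z|)^2},\qquad \psi_j(z+\delta)^2\le\frac{C(1+|\delta|)^2}{(1+|z|)^2}. \tag{A.1}$$
The first bound follows from Taylor's theorem if $|\delta|\le(1+|z|)/2$, and from bounding the three terms separately otherwise. The second uses $1+|z|\le(1+|z+\delta|)(1+|\delta|)$.

Put $z=A\theta/B$ and $\xi=A(\hat\theta-\theta)$. Given $t=t^{(j)}$, we have $Ee=0$ and $E(e\xi)=\sigma^2A\gamma_{t^{(j)}}$. Also $E|e||\xi|^2+E|\xi|^2\le C$ by (A3). Apply (A.1) with $\delta=\xi/B$, and then Lemma B.1:
$$R(\tilde\tau)-R(\hat\tau)\le-\frac{2\sigma^2}{B^3}\sum_jq_j\partial_j\psi_j(z)+\frac{C}{B^4(1+|z|)^2}\le\frac{-2c\sigma_0^2+C/B}{B^3(1+|z|)^2}.$$
This is negative for all parameters once $B$ is large.

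(ii) We use the information inequality method of Hodges and Lehmann (1951) and Stein (1956). Suppose $R(\check\tau)\le R(\hat\tau)$ everywhere. Fix $\mu$, take $N(0,\sigma_0^2)$ errors, and let $q_t>0$ be the conditional probability of assignment $t$.

Let $D_t(y)$ be the value of $\check\tau-\hat\tau$ under assignment $t$, and let $\beta_t(\theta)=E_\theta D_t$. Since $D_t$ is square integrable for every $\theta$, the function $\beta_t$ is smooth. Differentiating the normal density gives $E_\theta(eD_t)=\sigma_0^2\gamma_t'\nabla\beta_t$. Hence
$$\sum_tq_t\{E_\theta D_t^2+2\sigma_0^2\gamma_t'\nabla\beta_t(\theta)\}\le0. \tag{A.2}$$
If $\mathcal V=\{0\}$, this already gives $D_t=0$ almost everywhere.

Otherwise let $\chi$ be a compactly supported Lipschitz function on $\theta_0+\mathcal V$. Multiply (A.2) by $\chi^2$, use $E D_t^2\ge\beta_t^2$, and integrate by parts over $\theta_0+\mathcal V$. The Cauchy–Schwarz inequality gives
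$$\int\chi^2\sum_tq_t\beta_t^2\le C\int|\nabla\chi|^2 .$$
Take $\chi=\min\{1,(1-\log|\theta-\theta_0|/\log B)_+\}$. In dimension one or two the right side tends to zero as $B\to\infty$. So $\beta_t(\theta_0)=0$ for every $\theta_0$.

Now (A.2) gives $D_t=0$ Lebesgue almost everywhere. The two estimators thus have the same risk under every law allowed by (A3).

(iii) Fix $t\in\mathcal T$ and let $\mu\to t$ in (A.2). Only the term for $t$ survives. The preceding argument then applies with $\operatorname{span}(\gamma_t)$ in place of $\mathcal V$.

Finally, consider the cell model. With one cell, $\theta\in\mathbb R^2$. In general, block $j$ of $\gamma_t$ is $(n_j/n)(1/n_j^1,-1/n_j^0)$. If $n_j\ge3$, its values at $n_j^1=1$ and $n_j^1=2$ are linearly independent. For two such cells, the treated counts $(1,1)$, $(2,1)$ and $(1,2)$ therefore give three independent vectors. ∎

### A risk bound for the smoothing rule

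By scale equivariance we now take $\sigma=1$. Let $\nu=E(y\mid t)$. Given $t$ with $v>0$, the variables
$$H\sim N(\eta,1),\qquad Q\sim\chi_k^2(\varrho),\qquad fs^2\sim\chi_f^2$$
are independent, where
$$\eta=h'\nu/\sqrt v,\qquad \eta^2+\varrho=|\nu-P_{\mathcal S}\nu|^2 .$$

We write $\Xi$ for any nonnegative random variable each of whose moments is bounded by a constant for all large $d$. Sums and products of such variables are of the same kind. Examples are $s^2$ and $s^{-2}$ when $f\gtrsim d$, and any fixed power of $d$ times the indicator of an event of probability at most $Ce^{-cd}$. Only finitely many moments are used.

**Lemma A.1** *Let $a,b\ge0$ and $v_*>0$. Let $\mathcal G_0\subset\mathcal G$ be an event determined by $t$, which may depend on the parameters. Suppose that:*

*(a) $k\asymp d$, $f\gtrsim d$, $a^2\lesssim d$ and $\Pr(\mathcal G_0^c)\le Ce^{-cd}$;*

*(b) on $\mathcal G$, we have $v\lesssim dv_*$, $\eta^2+\varrho\gtrsim b^2/d$ and $ca^2/\sqrt d-\Xi\le U\le Ca^2/\sqrt d+\Xi$;*

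*(c) on $\mathcal G_0$, we have $v\asymp v_*$, $\varrho\asymp b^2$ and $\eta^2\le\Xi(1+a^2)b^2/d$.*

*Put $\Theta=1+(a^2+b^2)/\sqrt d$ and $\Delta=E[\{(\tilde\tau-\tau_n)^2-e^2\}\mathbf 1_{\mathcal G}]$. Then for large $d$, uniformly in $\kappa\in(0,1]$,*
$$\Delta=E[v(\lambda^2H^2-2\lambda)\mathbf 1_{\mathcal G_0}]+O(\kappa v_*\Theta^{-3}d^{-1/2}), \tag{A.3}$$
$$\Delta\le\kappa v_*\Theta^{-3}\big(-c+C\kappa/\Theta+Cd^{-1/2}\big). \tag{A.4}$$

*Proof.* We have $\tilde\tau=\hat\tau-\sqrt v\,\lambda H$ and $e=w'u$. Moving $y$ in the direction $w=P_{\mathcal S}w+h$ leaves $Q$ and $s^2$ fixed and changes $H$ at rate $\sqrt v$. Gaussian integration by parts gives
$$\Delta=E[v(\lambda^2H^2-2\lambda-2H\partial_H\lambda)\mathbf 1_{\mathcal G}],\qquad H\partial_H\lambda=\frac{2\kappa\varphi'(N)H^2}{ds^2}. \tag{A.5}$$
From (2.2), $\varphi$ is Lipschitz, $\varphi(z)\asymp(1+z_+)^{-3}$, and $|\varphi'(z)|\lesssim(1+z_+)^{-4}$ almost everywhere.

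*Size of $N$.* Write $Q=\varrho+2\sqrt\varrho\,\zeta+Q_0$, with $\zeta$ standard normal and $Q_0\sim\chi_k^2$. Then
$$\varrho/2-2\zeta^2\le Q-Q_0\le2\varrho+\zeta^2,\qquad |Q_0/s^2-k|\le\Xi\sqrt d .$$
Therefore
$$\frac{c\varrho}{s^2\sqrt d}-\Xi\le V\le\frac{C\varrho}{s^2\sqrt d}+\Xi .$$
Put $T_*=1+(a^2+\varrho)/\sqrt d+H^2/d$. Together with (b), the last display shows that on $\mathcal G$
$$T_*\le\Xi(1+N_+),\qquad 1+N_+\le\Xi T_* . \tag{A.6}$$

*The event $\mathcal G_0$.* By (a) and (c), $H^2\le\Xi\min(\Theta^2,\sqrt d\,\Theta)$ there. So (A.6) holds with $\Theta$ in place of $T_*$. It follows that
$$E[v\lambda^2H^2\mathbf 1_{\mathcal G_0}]\le C\kappa^2v_*\Theta^{-4},\qquad E[v|H\partial_H\lambda|\mathbf 1_{\mathcal G_0}]\le C\kappa v_*\Theta^{-3}d^{-1/2}.$$
Moreover, the event $\mathcal G_0\cap\{1+N_+\le C\Theta\}$ has probability at least $1/2$ for large $C$ and $d$. Hence
$$E[v\lambda\mathbf 1_{\mathcal G_0}]\ge c\kappa v_*\Theta^{-3}.$$

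*The event $\mathcal G\setminus\mathcal G_0$.* Use (b), (A.6) and $\eta^2\le2H^2+\Xi$ to obtain
$$\Theta\le\Xi d^{3/2}(1+N_+),\qquad H^2\le\Xi d(1+N_+).$$
The integrand in (A.5) is thus bounded in absolute value by
$$\kappa v_*\Xi d^2(1+N_+)^{-3}\le\kappa v_*\Xi d^7\Theta^{-3}.$$
By the Cauchy–Schwarz inequality and (a), this event contributes at most $C\kappa v_*\Theta^{-3}d^7e^{-cd}$. Both (A.3) and (A.4) follow. ∎

### Proof of Theorem 2.2

*Step 1: the statistic $U$.* The matrix $K$ has zero diagonal. Since $P_{ii}\le1/2\le M_{ii}$, its operator norm is at most 2. Since $\operatorname{tr}(P\Lambda M)=0$,
$$d\le\|K\|_F^2\le d+\sum_iP_{ii}^2/M_{ii}\le2d. \tag{A.7}$$
Let $\xi=t-\mu$. By (A5), $t-\bar t\mathbf 1=P\mu+\xi-\bar\xi\mathbf 1$. Also $(P\mu)'K(P\mu)=a^2$ and $\mathbf 1'K\mathbf 1=0$. Lemma B.2(i) bounds the cross terms and gives
$$\big|(t-\bar t\mathbf 1)'K(t-\bar t\mathbf 1)-a^2-\xi'K\xi\big|\le\Xi(1+a),\qquad |\xi'K\xi|\le\Xi\sqrt d . \tag{A.8}$$

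*Step 2: the conditions of Lemma A.1.* Let $\beta=PW\vartheta$, so that $b=|\beta|$. Here $w=Mt/S$ and $P_{\mathcal S}w=(Mt+p)/(S+|p|^2)$. Direct calculation gives
$$v=\frac{|p|^2}{S(S+|p|^2)},\qquad \eta=-\frac{t'\beta}{|p|}\sqrt{\frac S{S+|p|^2}},\qquad \varrho=b^2-\frac{(t'\beta)^2}{|p|^2}=\frac{b^2|P_\beta t|^2}{|p|^2}, \tag{A.9}$$
where $P_\beta=P-\beta\beta'/b^2$, or $P_\beta=P$ if $b=0$.

Take $v_*=1/n$ and $\mathcal G_0=\{S\ge cn,\ |P_\beta t|^2\ge cn\}$ with $c$ small. We have $k=d-1$, $f=m-1\ge n/2-1$ and $a^2\le n$. So (a) follows from Lemma B.2(ii).

Since $S+|p|^2\le n$ and $|t'\beta|\le ab+\Xi b$, condition (c) follows from (A.9).

On $\mathcal G$ we have $v\le1$ and $\eta^2+\varrho\ge b^2S/(S+|p|^2)\ge b^2/n$. Because $\bar t(1-\bar t)\ge S/n$, the bounds on $U$ hold on $\mathcal G_0$ by (A.7) and (A.8). On $\mathcal G\setminus\mathcal G_0$, both $|U|$ and $a^2$ are bounded by a power of $n$, and so are absorbed into $\Xi$. This proves (b).

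*Step 3: the limit when $\Theta$ is bounded.* Consider a sequence with $n\to\infty$ and $a^2+b^2=O(\sqrt n)$. Put $\bar v=\bar\mu(1-\bar\mu)$. Then
$$\sum_i|\mu_i(1-\mu_i)-\bar v|\le\sqrt n\,a=o(n).$$
Together with Lemma B.2(i), this shows that $|p|^2/(\bar vd)$, $S/(\bar vm)$ and $v/v_0$ tend to 1 in probability. Since the rows of $K$ have norm at most 2, it also gives $\operatorname{var}(\xi'K\xi)=2\bar v^2\|K\|_F^2+o(n)$.

Pass to a subsequence along which the following limits exist:
$$g_1=\lim\frac{a^2}{\sqrt2\,\bar v\|K\|_F},\qquad g_2=\lim\frac{b^2}{\sqrt{2d(1+d/m)}},\qquad \eta_0=-\lim\mu'\beta\sqrt{\frac m{\bar vd(m+d)}}.$$
By (A.8) and Lemma B.2(iii), $U$ tends in law to $N(g_1,1)$. By (A.9), $\eta\to\eta_0$ in probability and $\varrho=b^2+O_p(1)$. The conditional laws of $H,Q,s^2$ given $t$ then show that $(U,V,H)$ tends to a vector of independent unit-variance normals with means $(g_1,g_2,\eta_0)$.

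Put $g=(g_1+g_2)/\sqrt2\ge0$. The key constraint follows from $|\mu'\beta|\le ab$ and (A.7):
$$\eta_0^2\le2g_1g_2\limsup\|K\|_F\sqrt{\frac m{d(m+d)}}\le2\sqrt2\,g_1g_2\le\sqrt2\,g^2. \tag{A.10}$$
The integrand in (A.3), divided by $v_0$, is bounded by $\Xi$ and hence is uniformly integrable. Therefore, with $\zeta$ standard normal,
$$\Delta/v_0\to(1+\eta_0^2)E\varphi(g+\zeta)^2-2E\varphi(g+\zeta). \tag{A.11}$$
This limit is negative by (A.10) and Lemma B.3.

*Step 4: conclusion.* We have $R(\tilde\tau)-R(\hat\tau)=\Delta/\Pr(S>0)$. If (i) failed, there would be a sequence of designs and parameters with $n\to\infty$ and $\Delta\ge0$. By (A.4), $\Theta$ would be bounded along it, and Step 3 would give a contradiction.

Under the hypothesis of (ii), $g=\eta_0=0$. The limit in (A.11) is then $E\{1-\varphi(\zeta)\}^2-1$, which is below $-0.73$ by Lemma B.3. ∎

### Proof of Theorem 2.3

We work conditionally on $t\in\mathcal T$. The counts $n_j^1$ are then independent binomials truncated to $\{1,\dots,n_j-1\}$. We verify Lemma A.1 with $v_*=d/n^2$. Clearly $k\asymp d$, $f\ge2d$ and $a^2\le d$.

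*The statistic $U$.* Let $o_j=\mu_j/(1-\mu_j)$. For $i=1,2,3$ we have $EI_{ji}=c_jo_j^i$, with $c_j\asymp1$ not depending on $i$. Thus
$$\sqrt d\,EU=\sum_{\mathcal C}\frac1{|\mathcal C|}\sum_{j<l\in\mathcal C}c_jc_lo_jo_l(o_j-o_l)^2\asymp a^2 .$$
Changing one count changes $\sqrt d\,U$ by at most a constant. Lemma B.2(i) gives $|U-EU|\le\Xi$.

*The quantities $v$ and $\varrho$.* Let $\xi^1=(n_j/n_j^1)_j$ and $\xi^0=(n_j/n_j^0)_j$, and put
$$\beta=(\Pi g^1,\Pi g^0),\qquad \xi=(\Pi\xi^1,-\Pi\xi^0).$$
The weight $w_i$ equals $\xi_j^1/n$ for a treated unit in cell $j$ and $-\xi_j^0/n$ for an untreated one. Each arm of a selected cell has between 1 and $r$ units, so sums of squares over units are comparable to sums over cells. Consequently
$$v\asymp|\xi|^2/n^2\lesssim v_*,\qquad \eta^2+\varrho\asymp b^2,$$
$$\varrho\ge\operatorname{dist}(\beta,\operatorname{span}\xi)^2=b^2\,\frac{\operatorname{dist}(\xi,\operatorname{span}\beta)^2}{|\xi|^2}.$$

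Let $\Pi_1$ project onto the orthogonal complement of the class indicators and $\Pi g^1$. Its rank is at least $d-r-1$, and $\operatorname{dist}(\xi,\operatorname{span}\beta)\ge|\Pi_1\xi^1|$. The entries of $\xi^1$ are independent and bounded, with variances bounded below. By Lemma B.2(ii), the event $\mathcal G_0=\{|\Pi_1\xi^1|^2\ge cd\}$ fails with probability at most $Ce^{-cd}$. On it, $v\asymp v_*$ and $\varrho\asymp b^2$.

*The mean $\eta$.* Since $h\perp\mathcal S$, we may center the cell means within classes when computing $h'\nu$. Cell sizes are constant within a class, and its treated fraction lies in $[1/r,1-1/r]$. Therefore
$$|h'\nu|\le\frac rn\sum_{\mathcal C}\sum_{i=0}^1\Big|\sum_{j\in\mathcal C}n_j^1(\Pi g^i)_j\Big|.$$
Within a class, $En_j^1$ is one Lipschitz function of $\mu_j$. Each inner sum thus has mean at most $Cab$ in absolute value, and it deviates from its mean by at most $\Xi b$. Hence $\eta^2\le\Xi(1+a^2)b^2/d$ on $\mathcal G_0$.

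Now apply (A.4), choosing $\kappa$ small and $d_0$ large. ∎

### Proof of Proposition 2.4

(i) If the estimator is conditionally biased for some $t\in\mathcal T$, its risk is unbounded in $\theta$. The risk of $\hat\tau$ does not depend on $\theta$. If the estimator is conditionally unbiased for every $t$, the Gauss–Markov theorem applies.

(ii) Take $\sigma=1$ and $\tau=0$. By equivariance, $D=\check\tau-\hat\tau_0$ is a function of $t$ and of the residual of $y$ on $(\mathbf 1,t)$. It is therefore independent of $\hat\tau_0$ given $t$. Let $B_t$ be the conditional bias of $\hat\tau_0$. The conditional risks of $\check\tau$ and $\hat\tau$ exceed $\operatorname{var}(\hat\tau_0\mid t)$ by $E\{(D+B_t)^2\mid t\}$ and by $v$, respectively. Domination thus implies, at every parameter value,
$$E[(D+B_t)^2\mathbf 1(S>0)]\le E[S^{-1}\mathbf 1(S>0)]\le C_1/n. \tag{A.12}$$
The last step uses Lemma B.2(ii) and the fact that $S\ge1/2$ whenever $S>0$.

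Draw independent uniform signs $\varsigma_j$, and let $\delta=An^{-1/4}$ for a constant $A$. Give cell $j$ propensity $1/2+\delta\varsigma_j$ and outcome mean $\delta\varsigma_j$. Under this mixture,
$$B_t=\frac{\delta\sum_j\varsigma_j(n_j^1-r\bar t)}{n\bar t(1-\bar t)}=\frac{\delta\{n\delta+O_p(\sqrt n)\}}{n\bar t(1-\bar t)},$$
so $\sqrt nB_t\to4A^2$ in probability. Choose $4A^2=2+2\sqrt{C_1}$. By (A.12) and Markov's inequality, the event $\{|D|\ge n^{-1/2},\ S>0\}$ has mixture probability at least $1/2$ for large $n$.

Relative to $\vartheta=0$ and $\mu\equiv1/2$, the likelihood ratio for one cell is $\{L(\delta)+L(-\delta)\}/2$, where
$$L(\delta)=\prod_i\{1+2\delta(2t_i-1)\}e^{\delta y_i-\delta^2/2}.$$
This ratio has mean one and differs from one by $O(\delta^2)$ in $L^2$. The full likelihood ratio thus has second moment at most $e^{CA^4}$. By the Cauchy–Schwarz inequality, the event above has probability at least $e^{-CA^4}/4$ at $\vartheta=0$, $\mu\equiv1/2$. There $B_t=0$, so
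$$R(\check\tau)-R(\hat\tau_0)=E(D^2\mid S>0)\ge c/n.\qquad∎$$

### Proof of Theorem 2.5

Rescale so that $\sigma=\omega=1$, and put $c_1=(d-5)/(m+1)$. Let $y_0=P(W\vartheta+u)$, so that $\tilde y=y_0-ep$. The denominator of the correction equals
$$G=|p|^2|y_0|^2-(p'y_0)^2,$$
which does not involve $e$.

The variables $p,S,y_0,s^2$ are independent, and given them $e\sim N(0,1/S)$. Also $ES^{-1}=1/(m-2)$ and $Es^4=(m+1)/(m-1)$. With $J=E(|p|^2/G)$, the change in risk is
$$-\frac{2c_1J}{m-2}+c_1^2\,\frac{m+1}{m-1}\Big\{E\frac{(p'y_0)^2}{G^2}+\frac1{m-2}E\frac{|p|^4}{G^2}\Big\}. \tag{A.13}$$

If $X$ is noncentral chi-squared with $d-1$ degrees of freedom, its Poisson mixture representation gives $EX^{-2}\le EX^{-1}/(d-5)<\infty$. We use this twice.

Given $p$, the ratio $G/|p|^2$ is such a variable. Hence $0<J<\infty$ and $E(|p|^4/G^2)\le J/(d-5)$.

Given $y_0$, the ratio $G/|y_0|^2$ is such a variable and is independent of $p'y_0$. Hence
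$$E\frac{(p'y_0)^2}{G^2}\le\frac1{d-5}E\frac{(p'y_0)^2}{|y_0|^2G}\le\frac J{d-5}.$$
So (A.13) is at most $-c_1J/(m-2)<0$. ∎

## B Appendix B

The first lemma is what allows the assignment probabilities in Theorem 2.1 to be unknown.

**Lemma B.1** *For each $q_0\in(0,1]$ there are smooth functions $\psi_1,\psi_2,\psi_3$ on $\mathbb R^3$ and constants $c,C>0$ such that $|\nabla^i\psi_j(z)|\le C(1+|z|)^{-1-i}$ for $i=0,1,2$, and*
$$\sum_{j=1}^3q_j\partial_j\psi_j(z)\ge\frac c{(1+|z|)^2}\quad\text{for all }z\in\mathbb R^3\text{ and all }q\in[q_0,1]^3 .$$

*Proof.* Put $L=2/q_0$ and $j(l)=1+(l\bmod3)$. Let $F_0$ be the standard normal density on $\mathbb R^3$. Obtain $F_{l+1}$ from $F_l$ by multiplying the standard deviation of coordinate $j(l)$ by $L^3$. All three standard deviations of $F_l$ are within a factor $L^3$ of $L^l$.

Let $G_l$ be the integral of $F_l-F_{l+1}$ in coordinate $j(l)$, starting from $-\infty$. The integral over the whole line is zero, so Gaussian tail bounds give
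$$|\nabla^iG_l(z)|\le C_iL^{-(2+i)l}\exp(-c|z|^2L^{-2l}).$$
Define
$$\psi_j=\sum_{l:\,j(l)=j}L^lG_l .$$
Summing the preceding bound over $l$ gives the required decay.

Summation by parts, which is justified by absolute convergence, gives
$$\sum_jq_j\partial_j\psi_j=q_1F_0+\sum_{l\ge1}L^{l-1}\big(Lq_{j(l)}-q_{j(l-1)}\big)F_l\ge\sum_{l\ge0}L^{l-1}F_l .$$
The single term with $L^l\le1+|z|<L^{l+1}$ is at least $c(1+|z|)^{-2}$. ∎

**Lemma B.2** *Let $\xi\in\mathbb R^n$ have independent, uniformly bounded entries, and put $\xi_c=\xi-E\xi$.*

*(i) For each fixed $q$, the centered $L^q$ norms of $\alpha'\xi$ and $\xi_c'K\xi_c$ are $O(|\alpha|)$ and $O(\|K\|_F)$. For a function of $n$ independent variables that changes by $O(1)$ when one variable changes, the centered $L^q$ norm is $O(\sqrt n)$.*

*Suppose also that all entries have variance at least $\gamma>0$.*

*(ii) For an orthogonal projection $\Pi$ of rank $j$, we have $\Pr(|\Pi\xi|^2<\gamma j/2)\le Ce^{-cj}$.*

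*(iii) If $K$ is symmetric with zero diagonal and bounded operator norm, and $\|K\|_F\to\infty$, then $\xi_c'K\xi_c$ divided by its standard deviation tends in law to $N(0,1)$.*

*Proof.* Part (i) consists of the Hoeffding, Hanson–Wright and bounded differences inequalities; see Boucheron, Lugosi and Massart (2013) and Rudelson and Vershynin (2013). Part (iii) is a case of the central limit theorem of de Jong (1987).

For (ii), the function $|\Pi\xi|$ is convex and 1-Lipschitz. By Talagrand's inequality it deviates from its median by more than $x$ with probability at most $4e^{-cx^2}$. The median is therefore within a constant of $(E|\Pi\xi|^2)^{1/2}\ge\sqrt{\gamma j}$, and the claim follows. ∎

**Lemma B.3** *Let $\zeta$ be standard normal. For every $g\ge0$,*
$$(1+\sqrt2g^2)E\varphi(g+\zeta)^2<2E\varphi(g+\zeta).$$
*Moreover, $E\{1-\varphi(\zeta)\}^2<0.27$.*

*Proof.* Put $\varphi_1(z)=e^{-2(z+1)/3}$, $\varphi_2(z)=(1+z_+)^{-3}$ and $A_g=1+\sqrt2g^2$. For the first claim, all functions are evaluated at $g+\zeta$.

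The normal moment generating function gives $E\varphi_1^2=e^{-2g/3}E\varphi_1$. The function $A_ge^{-2g/3}$ is maximized over $g\ge0$ at $g=\{3+(9-2\sqrt2)^{1/2}\}/2$, where it is below $1.88$. Thus
$$A_gE\varphi_1^2\le1.88\,E\varphi_1 .$$

Next, $E\varphi_2\ge\frac12(1+g)^{-3}$ and $E\varphi_2^2\le(1+g/2)^{-6}+\frac12e^{-g^2/8}$. Therefore
$$\frac{A_gE\varphi_2^2}{E\varphi_2}\le\sqrt2\,\big\{64+(1+g)^5e^{-g^2/8}\big\}<700,$$
since the last term in braces is largest at $g=4$.

For $\varphi_3=\max(\varphi_1,10^{-4}\varphi_2)$ we obtain
$$A_gE\varphi_3^2\le(1.88+0.07)E\varphi_3<2E\varphi_3 .$$
The map $x\mapsto A_gx^2-2x$ is increasing on $[1,\infty)$. So the inequality persists for $\varphi=\min(1,\varphi_3)$.

Finally, $\min(1,\varphi_1)\le\varphi\le1$. With $\Phi$ the standard normal distribution function,
$$E\{1-\varphi(\zeta)\}^2\le E[\{1-\varphi_1(\zeta)\}^2\mathbf 1(\zeta>-1)]=\Phi(1)-e^{-4/9}\{2\Phi(1/3)-\Phi(-1/3)\}=0.2696\ldots\qquad∎$$
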